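# Stirling-type inequalities for longest increasing subsequences in permutations of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the length of the longest increasing subsequences of a uniform random permutation of $n$ integers. Its distribution is approximated by Bornemann's Stirling-type formula, by Regev's formula and by the Tracy–Widom law. We turn all three approximations into explicit inequalities for fixed $n$. For all $n,l\ge1$, the probability $\mathbb P(L_n\le l)$ lies between $1$ and $\sqrt2$ times a saddle point value of its generating function, and both constants are best possible. For $1\le l\le2\sqrt n$ this gives closed-form bounds that differ by a factor $O(l^{1/12})$. For $2\le l<n$ we enclose the probability between two values of the Tracy–Widom distribution. As a consequence, for every $n$ there is a coupling with a Tracy–Widom variable $\chi$ such that $|L_n-2\sqrt n-n^{1/6}\chi|\le5+\chi^2/(6n^{1/6})$, where the factor $1/6$ cannot be lowered.

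## 1. Introduction

Longest increasing subsequences connect enumeration, representation theory and random matrices; see [20] for an account. For a permutation $\sigma$ of $\{1,\dots,n\}$, let $L_n(\sigma)$ be the largest $k$ such that $\sigma_{i_1}<\dots<\sigma_{i_k}$ for some $i_1<\dots<i_k$. We draw $\sigma$ uniformly at random, put $L_0=0$, and consider for integers $l\ge1$ the generating function and its auxiliary functions
$$f_l(r)=\sum_{n\ge0}\mathbb P(L_n\le l)\frac{r^n}{n!},\qquad a_l(r)=r\frac{f_l'(r)}{f_l(r)},\qquad b_l(r)=ra_l'(r).$$

**Three approximations.** For fixed $l$, the asymptotics of $\mathbb P(L_n\le l)$ was found by Regev [18]. Baik, Deift and Johansson [1] proved the random matrix limit
$$\mathbb P(L_n\le l)=F_2(t_l)+o(1),\qquad t_l=\frac{l-2\sqrt n}{n^{1/6}},$$
where $F_2$ is the GUE Tracy–Widom distribution. Bornemann [3] proved, for fixed $l$, the Stirling-type formula
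$$\mathbb P(L_n\le l)\sim\frac{n!\,f_l(r_n)}{r_n^{\,n}\sqrt{2\pi b_l(r_n)}},\qquad a_l(r_n)=n\qquad(n\to\infty),\tag{1.1}$$
and observed that it is numerically accurate already for $n=20$.

None of these statements guarantees anything for a given $n$. The classical Stirling formula does, since it is also a pair of inequalities [19]. We ask whether the same is true of these three approximations.

**A Stirling-type inequality.** Put
$$C_{n,l}:=\Big(\frac ne\Big)^n\min_{r>0}\frac{f_l(r)}{r^n}=\Big(\frac ne\Big)^n\frac{f_l(r_n)}{r_n^{\,n}}.$$
This is (1.1) with Stirling's approximation in place of $n!$ and with $n$ in place of $b_l(r_n)$. In Thm. 2.1 we prove
$$C_{n,l}\le\mathbb P(L_n\le l)<\sqrt2\,C_{n,l}\qquad(n,l\ge1),\tag{1.2}$$
and we show that neither constant can be improved.

**Regev's formula as an inequality.** With
$$H(\xi)=\xi^2-1+2\log\xi+2(1+\xi^2)\log\frac{1+\xi^2}{2\xi^2},\qquad\gamma_l=\frac{0!\,1!\cdots(l-1)!\;e^{3l^2/4}}{(2\pi)^{l/2}\,l^{l^2/2}},$$
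Thm. 2.2 states that
$$\gamma_l\,e^{-nH(\xi)}\le\mathbb P(L_n\le l)<\sqrt2\,e^{-nH(\xi)}\qquad\Big(\xi=\frac l{2\sqrt n}\le1\Big).\tag{1.3}$$
The function $H$ is the large deviation rate of Deuschel and Zeitouni [7]. For fixed $l$, the expression $\sqrt2\gamma_le^{-nH(\xi)}$ is asymptotically equivalent to Regev's. The asymptotics of the Barnes function gives $\gamma_l\sim e^{\zeta'(-1)}l^{-1/12}$, so even at $l=2\cdot10^6$ the bounds differ only by a factor of about $5.6$. The following table shows the case $n=20$, with the true values taken from [3, Table 1].

| $l$ | lower bound | $\mathbb P(L_{20}\le l)$ | upper bound |
|---|---|---|---|
| 1 | $2.9\cdot10^{-19}$ | $4.110\cdot10^{-19}$ | $4.9\cdot10^{-19}$ |
| 3 | $4.8\cdot10^{-5}$ | $6.698\cdot10^{-5}$ | $8.9\cdot10^{-5}$ |
| 5 | $0.10$ | $0.1427$ | $0.21$ |

**The random matrix limit as an inequality.** Write $l_\pm=l\pm2l^{-1/3}$. After this small shift, the hard-to-soft edge scaling of Borodin and Forrester [5] gives a lower bound for the fixed-size distribution (Thm. 4.1):
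$$\mathbb P(L_n\le l)\ge F_2\left(\frac{l_--2\sqrt n}{(l_-/2)^{1/3}}\right)\qquad(n\ge1,\ l\ge2).\tag{1.4}$$
Thm. 4.2 gives a companion upper bound for $2\le l<n$. For bounded $t_l$ the two bounds differ by $O(n^{-1/3})$, which is the order of the first finite size correction discussed in [3, 4].

From these bounds we obtain an analogue of Tusnády's inequality for the binomial law (see [6]). For every $n\ge1$, the quantile coupling of $L_n$ with a random variable $\chi$ of law $F_2$ satisfies (Thm. 4.3)
$$\big|L_n-2\sqrt n-n^{1/6}\chi\big|\le5+\frac{\chi^2}{6n^{1/6}}.\tag{1.5}$$
This implies the random matrix limit, together with convergence of all moments. Since $\mathbb E\chi^2=3.949\ldots$ by [3, Table 3], it also gives $|\mathbb EL_n-2\sqrt n-n^{1/6}\mathbb E\chi|<6$ for all $n$.

**Earlier work and methods.** The tail estimates in [1, 7, 14] are asymptotic or contain unspecified constants. The expansions in [4] concern bounded $t_l$ and are subject to a hypothesis on the zeros of $f_l$. Xia [25] obtains effective estimates, which he uses for $n\ge10^{10^{65}}$. Johansson's de-Poissonization lemma [12] can be stated for all $n\ge2$, but it has an additive error and shifts the intensity by order $\sqrt{n\log n}$.

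We replace the monotonicity behind that lemma by log-concavity in $n$, which we derive from Stanley's inequality for linear extensions [21]. This differs from log-concavity in $l$, for which see [2, 13, 25]. It allows us to de-Poissonize by Gurvits' capacity inequality [10]. The second ingredient is a comparison principle between the Painlevé III and Painlevé II equations. It is a nonlinear counterpart of the classical comparison of Bessel zeros with Airy zeros; cf. [16].

## 2. Log-Concavity in $n$ and its Implications

We fix $l$, mostly drop it from the notation, and write $p_n=\mathbb P(L_n\le l)$. A dot denotes $r\,d/dr$, and $t^+=\max(t,0)$. A nonnegative sequence is *log-concave* if its support is an interval and $c_n^2\ge c_{n-1}c_{n+1}$.

### 2.1. Log-concavity and de-Poissonization

**Lemma 2.1.** *The sequences $p_n$ and $1-p_n$ are log-concave, and $n!\,p_n$ is log-convex.*

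*Proof.* Stanley's inequality [21] says that the number $N_j$ of linear extensions of a finite poset which give a fixed element the label $j$ satisfies $N_j^2\ge N_{j-1}N_{j+1}$. Let $T_M$ be the entry in box $(1,l+1)$ of a uniform standard Young tableau of shape $M\times M$. Then $\mathbb P(T_M=j)$ satisfies this inequality.

For $n\le M$, the entries $1,\dots,n$ occupy a given shape $\lambda\vdash n$ with probability
$$\frac{d_\lambda^2}{n!}\cdot\frac{\prod_{(i,j)\in\lambda}\big(M^2-(j-i)^2\big)}{M^2(M^2-1)\cdots(M^2-n+1)},$$
where $d_\lambda$ counts the standard tableaux of shape $\lambda$. This is the hook length formula for the complement of $\lambda$; see [22], and also [15]. As $M\to\infty$ the probability tends to the Plancherel weight $d_\lambda^2/n!$. By the Robinson–Schensted correspondence, $\mathbb P(T_M>n)\to p_n$.

Hence $\pi_n=p_{n-1}-p_n$ satisfies $\pi_n^2\ge\pi_{n-1}\pi_{n+1}$. Now $\pi_n$ is the probability that the length $l+1$ is first reached at the last entry of the permutation. It vanishes for $n\le l$, and for $n>l$ the permutation $(n,n-1,\dots,l+2,1,2,\dots,l+1)$ shows that it is positive. So $\pi_n$ is log-concave, and therefore so are its partial sums $1-p_n$ and its tail sums $p_n$.

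Finally, Rains [17] proved that $n!\,p_n=\mathbb E|\operatorname{tr}U|^{2n}$ for a Haar distributed $U\in U(l)$. This sequence is log-convex by the Cauchy–Schwarz inequality. ∎

The next lemma is the one-variable capacity inequality of [10], with the radius made explicit.

**Lemma 2.2.** *Let $c_j$ be log-concave, let $n\ge1$ with $c_n,c_{n+1}>0$, and put $r=nc_n/c_{n+1}$. Then*
$$c_n\ge\Big(\frac n{er}\Big)^n\sum_{j\ge0}c_j\frac{r^j}{j!}.$$

*Proof.* Log-concavity gives $c_j\le c_n(n/r)^{j-n}$ for all $j$. Multiply by $r^j/j!$ and sum. ∎

### 2.2. The auxiliary functions

We use the following results of [3, Thm. 2.2 and Lemma 2.2]. The function $a$ increases strictly from $0$ to $\infty$, with $b>0$. As $r\to\infty$,
$$f(r)\sim\frac{0!\cdots(l-1)!\;e^{2l\sqrt r}}{(2\pi)^{l/2}(2\sqrt r)^{l^2/2}},\qquad a(r)=l\sqrt r-\frac{l^2}4+o(1),\qquad b(r)=\frac l2\sqrt r+o(1).\tag{2.1}$$
As $r\to0$, we have $r-b(r)\sim r^{l+1}/l!^2$.

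Put $v(r)=r-a(r)$. Then $v(0)=0$ and $v'=1-b/r$, so that
$$v'(r)\sim r^l/l!^2\quad(r\to0),\qquad v'(r)\to1\quad(r\to\infty).\tag{2.2}$$
By [8, 9], $e^{-r}f(r)$ is a gap probability at the hard edge. Therefore $v$ satisfies the $\sigma$-Painlevé III equation of Tracy and Widom [24]; see [3, Sect. 3.1]. In the variable $r$ it reads
$$(rv'')^2=l^2v'^2-4v'(1-v')(rv'-v).\tag{2.3}$$

The quotient $f'/f$ is the mean of $p_{n+1}/p_n$ under the Boltzmann probabilities $p_nr^n/(n!f(r))$. These increase stochastically with $r$, whereas $p_{n+1}/p_n$ is nonincreasing by Lemma 2.1. Thus $v/r=1-f'/f$ is positive and nondecreasing, which means
$$\dot v\ge v>0,\qquad\text{that is,}\qquad b\le a<r.\tag{2.4}$$
In particular $r_n>n$.

**Lemma 2.3.** *For $r\ge l^2/4$ we have $\gamma_l\hat f(r)\le f(r)\le\hat f(r)$, where*
$$\hat f(r)=\exp\Big(2l\sqrt r-\frac{l^2}2\log\frac{2\sqrt r}l-\frac34l^2\Big).$$

*Proof.* Consider
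$$\varepsilon(r):=r\frac d{dr}\log\frac{\hat f}f=l\sqrt r-\frac{l^2}4-a=v-\Big(\sqrt r-\frac l2\Big)^2.$$
It is positive at $r=l^2/4$ and, by (2.1), tends to zero at infinity. If it were negative somewhere in between, it would have a negative interior minimum. At that point $v'=1-l/(2\sqrt r)\in(0,1)$ and $rv'-v=\frac l2\sqrt r\,v'-\varepsilon$. Then (2.3) gives $(rv'')^2=4v'(1-v')\varepsilon<0$, which is impossible.

So $f/\hat f$ is nonincreasing. Its initial value is $e^{-l^2/4}f(l^2/4)\le1$, and its limit is $\gamma_l$ by (2.1). ∎

### 2.3. The Stirling-type inequality

**Theorem 2.1.** *For all integers $n,l\ge1$ we have $C_{n,l}\le\mathbb P(L_n\le l)<\sqrt2\,C_{n,l}$. The constants $1$ and $\sqrt2$ are best possible.*

*Proof.* The lower bound is Lemma 2.2 with $c_j=p_j$.

For the upper bound put $u_j=j!\,p_j$ and $\varrho=u_{n+1}/u_n$. Log-convexity gives $u_j\ge u_n\varrho^{j-n}$. Since $f_1(r)=\sum r^j/j!^2$, it follows that
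$$\frac{f_l(r)}{r^n}\ge u_n\frac{f_1(\varrho r)}{(\varrho r)^n},\qquad\text{hence}\qquad C_{n,l}\ge p_n\cdot n!\,C_{n,1}.$$
It remains to prove $n!\,C_{n,1}>1/\sqrt2$. Lemma 2.3 gives $f_1(z^2)\ge e^{2z}/\sqrt{4\pi z}$ for $z\ge1/2$, a range which contains $\sqrt{r_n}$. The function $e^{2z}z^{-2n-1/2}$ is smallest at $z=n+\frac14$. Therefore
$$n!\,C_{n,1}\ge\frac1{\sqrt2}\cdot\frac{n!\,(e/n)^n}{\sqrt{2\pi n}}\cdot\exp\Big(\frac12-\Big(2n+\frac12\Big)\log\Big(1+\frac1{4n}\Big)\Big).$$
The middle factor exceeds $e^{1/(12n+1)}$ by [19]. The last factor is at least $e^{-1/(16n)}$, because $(1+y)\log(1+y)\le y+y^2/2$ for $y\ge0$. Their product exceeds $1$.

For fixed $n$ and $l\to\infty$ we have $f_l(r)\uparrow e^r$, so $p_n/C_{n,l}\to1$. For fixed $l$ and $n\to\infty$, (1.1) and (2.1) give $p_n/C_{n,l}\sim\sqrt{n/b(r_n)}\to\sqrt2$. ∎

**Theorem 2.2.** *The bounds (1.3) hold for all integers $n,l$ with $1\le l\le2\sqrt n$. In this range we also have*
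$$\mathbb P(L_n\le l)<\sqrt2\,e^{-|t_l|^3/12}.\tag{2.5}$$

*Proof.* Since $r_n>n\ge l^2/4$, Lemma 2.3 gives
$$\gamma_l\hat C\le C_{n,l}\le\hat C,\qquad\hat C:=\Big(\frac ne\Big)^n\min_{r\ge l^2/4}\frac{\hat f(r)}{r^n}.$$
The minimum is attained at $\sqrt r=n/l+l/4=\sqrt n\,(1+\xi^2)/(2\xi)$, and substitution gives $\hat C=e^{-nH(\xi)}$. Now (1.3) follows from Thm. 2.1. Choosing $r=n$ instead gives
$$-\log\hat C\ge\int_{l^2/4}^n\Big(\sqrt r-\frac l2\Big)^2\frac{dr}r\ge\frac2{3\sqrt n}\Big(\sqrt n-\frac l2\Big)^3=\frac{|t_l|^3}{12},$$
which proves (2.5). ∎

## 3. Comparison of Painlevé III with Painlevé II

Let $q$ be the Hastings–McLeod solution of $q''=tq+2q^3$. We put
$$R(t)=\int_t^\infty q^2,\qquad V=t+2q^2,\qquad\kappa=-\frac{q'}q,\qquad E=R-\frac{t^2}4.$$
Then $-\log F_2(t)=\int_t^\infty R$ by [23], and we have $\kappa'=\kappa^2-V$ and $E'=-V/2$. The bounds on these functions that we need are proved in the Appendix, where $t_0$ denotes the unique zero of $V$.

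### 3.1. A comparison principle

For a smooth function $w$ on $(0,\infty)$ with $w'>0$ we define
$$\mathcal N[w]=\frac{\ddot x}x+r-2\dot w+w,\qquad x=\sqrt{w'}.$$

**Lemma 3.1.** *We have $\mathcal N[v]=l^2/4$. Moreover:*

(a) *if $\mathcal N[w]\le l^2/4$, $w(0+)\ge0$, and $\limsup v'/w'\le1$ at both $0$ and $\infty$, then $v\le w$;*

(b) *if $\mathcal N[w]\ge l^2/4$, $w(0+)=0$, and $\liminf v'/w'\ge1$ at both $0$ and $\infty$, then $v\ge w$.*

*Proof.* Let $y=v'$, which is positive by (2.4). We differentiate (2.3) and cancel the analytic factor $2v''\not\equiv0$. This gives
$$\ddot y=l^2y-2(1-2y)(ry-v)-2ry(1-y).$$
Using (2.3) once more, we find for $x=\sqrt y$ that
$$\frac{\ddot x}x=\frac{\ddot y}{2y}-\frac{\dot y^2}{4y^2}=\frac{l^2}4-r+2\dot v-v.$$

(a) It suffices to prove $v'\le w'$. Otherwise $v'/w'$ attains a maximum $\lambda>1$, and then $v\le\lambda w$ everywhere. At the maximum point we have $\dot v=\lambda\dot w$, and the value of $\ddot x/x$ for $v$ is at most its value for $w$. Hence, at that point,
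$$2\dot v-v\le2\dot w-w\le(2\dot v-v)/\lambda.$$
This contradicts $2\dot v-v>0$, which holds by (2.4).

(b) At a minimum $\lambda\in(0,1)$ of $v'/w'$ both inequalities are reversed, which is again a contradiction. ∎

### 3.2. Three comparison functions

Each comparison function has $x=c\,r^{-\alpha}q(t)$, where $t$ depends on $r$, $\dot t=-B$ and $\dot B=\beta B$, with constants $c,\alpha,\beta$. Then $\dot x/x=B\kappa-\alpha$, and so
$$\ddot x/x=\alpha^2+(\beta-2\alpha)B\kappa+B^2V.\tag{3.1}$$

**Lemma 3.2.** *Let $l\ge2$, $k=(l/2)^{2/3}$ and $K=k-1/(4k)$. For $r>0$ put $B=\sqrt{r/K}$ and $t=2K-2B$. Then*
$$v(r)\le\min(K,B)\,R(t).$$

*Proof.* Here $\dot t=-B$, $\beta=\frac12$, $r=KB^2$ and $B=K-t/2$. Since $k\ge1$ and $K\ge\frac34k$,
$$K^3+0.57K+\frac{0.09}K\le k^3-0.18k+\frac{0.165}k\le\frac{l^2}4.\tag{3.2}$$

First take $w_1=KR(t)$. Then $w_1'=q^2/B$, so $\alpha=\frac14$. By (3.1) and $2q^2=V-t$,
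$$\mathcal N[w_1]=\tfrac1{16}+B^2V+KB^2-2KBq^2+KR=K^3+\tfrac1{16}-\tfrac12BtV+KE.$$
By Lemma A.1, $E\le0.15$. Moreover $-tV$ is positive only on $(t_0,0)$, where $-tV\le0.08$ and $B\le K+0.55$. Thus
$$\mathcal N[w_1]\le K^3+0.19K+0.09\le K^3+0.57K\le l^2/4.$$
We have $w_1'\to\infty$ as $r\to0$. As $r\to\infty$ we have $w_1'\to1$, since $q^2\sim-t/2$. By (2.2) and Lemma 3.1(a), $v\le w_1$.

Next define $w_2$ by $w_2(0)=0$ and $w_2'=q^2/K$, so that $\alpha=0$ and
$$w_2=\int_t^{2K}\Big(K-\frac s2\Big)q(s)^2\,ds\le BR(t).$$
By (3.1),
$$\mathcal N[w_2]=\tfrac12B\kappa+B^2(K+t)+w_2\le K^3-\frac{Kt^2}4+B\Big(E+\frac\kappa2-\frac{t^2}4\Big).$$
By Lemma A.1, the last bracket is at most $0.15+0.42=0.57$ for $t\le0$. For $t\ge0$ it is at most $0.07+0.42+0.3t-t^2/2<0.57$. Therefore
$$\mathcal N[w_2]\le K^3+0.57K-0.285\,t-\frac{Kt^2}4\le K^3+0.57K+\frac{0.09}K\le\frac{l^2}4.$$
As $v'/w_2'\to0$ at both ends, Lemma 3.1(a) gives $v\le w_2$. ∎

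**Lemma 3.3.** *Let $l\ge2$, $K_+=(l_+/2)^{2/3}$ and $\tau(r)=K_+\log(K_+^3/r)$. Then $e^{-r}f(r)\le F_2(\tau(r))$ for all $r>0$.*

*Proof.* In this proof we write $K=K_+>1$. Take $w=KR(\tau)$. Then $w'=K^2q^2/r$, so that $\alpha=\frac12$, $\beta=0$ and $B=K$. With $s=\tau/K$, (3.1) gives
$$\mathcal N[w]=\tfrac14-K\kappa+KR+K^3(s+e^{-s}).$$
By Lemma A.1, $\kappa\le0.84+0.6Ks^+$. For $0<c<1$ we have
$$e^{-s}-1+s-cs^+\ge-c-(1-c)\log(1-c)\ge-c^2.$$
Taking $c=0.6/K$ yields $\mathcal N[w]\ge K^3-1.2K$. This is at least $l^2/4$, because
$$1.2K\le1.2\cdot2^{-2/3}\big(l^{2/3}+\tfrac43l^{-2/3}\big)\le l^{2/3}+l^{-2/3}=K^3-l^2/4.$$
As $r\to0$, the Airy decay of $q$ makes $w$ and $w'$ vanish faster than any power of $r$. As $r\to\infty$, $w'\to0$. So Lemma 3.1(b) gives $v\ge w$, and
$$r-\log f(r)=\int_0^rv(\rho)\frac{d\rho}\rho\ge\int_{\tau(r)}^\infty R=-\log F_2(\tau(r)).\qquad∎$$

## 4. The Random Matrix Limit as an Inequality

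### 4.1. The lower bound

**Theorem 4.1.** *For all integers $n\ge1$ and $l\ge2$,*
$$\mathbb P(L_n\le l)\ge C_{n,l}\ge F_2\left(\frac{l_--2\sqrt n}{(l_-/2)^{1/3}}\right).$$

*Proof.* The first inequality is part of Thm. 2.1. For the second we let $n>0$ be real and write $r=r_n$. Then
$$-\frac d{dn}\log C_{n,l}=\log\frac rn,\qquad\lim_{n\to0}C_{n,l}=1.\tag{4.1}$$
Keep the notation of Lemma 3.2 and put
$$s=2K-2\sqrt{n/K},\qquad\Delta=s-t=\frac{2(\sqrt r-\sqrt n)}{\sqrt K},\qquad\eta=\frac{0.44}K.$$
We claim that
$$\log\frac rn\le\frac{R(s-\eta)}{\sqrt{Kn}}.\tag{4.2}$$

Suppose first that $s\le t_0$. Since $v(r)=r-n=K\big(K\Delta+(t^2-s^2)/4\big)$, the bound $v\le KR(t)$ reads $K\Delta\le s^2/4+E(t)$. The function $E$ increases on $(-\infty,t_0]$ and $t<s$, so
$$K\Delta\le R(s).\tag{4.3}$$
Now (4.2) follows from $\log(r/n)\le2(\sqrt{r/n}-1)=\Delta\sqrt{K/n}$, as $R$ is decreasing.

Suppose next that $s>t_0$. By (2.4), $\sqrt r-\sqrt{a(r)}$ is nondecreasing in $r$. So $\Delta$ is at most its value at $s=t_0$, which is at most $R(t_0)/K\le\eta$ by (4.3) and Lemma A.1. The bound $v\le BR(t)$ then gives
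$$\log\frac rn\le\frac{r-n}{\sqrt{rn}}\le\frac{R(t)}{\sqrt{Kn}}\le\frac{R(s-\eta)}{\sqrt{Kn}}.$$
This proves (4.2).

Since $ds/dn=-1/\sqrt{Kn}$, integrating (4.1) gives $C_{n,l}\ge F_2(s-\eta)$. Put $K_-=(l_-/2)^{2/3}$. The argument of $F_2$ in the theorem equals $2K_--2\sqrt{n/K_-}$, so it suffices to check $K_-\le K-0.22/K$. For $l=2$ the two sides are $0.349\ldots$ and $0.456\ldots$. For $l\ge3$ we have $K\ge0.85k$, and therefore
$$K_-\le k-\tfrac43k\,l^{-4/3}\le k-\frac{0.52}k\le K-\frac{0.22}K.\qquad∎$$

### 4.2. The upper bound

**Theorem 4.2.** *Let $2\le l<n$ be integers, let $K_+$ and $\tau$ be as in Lemma 3.3, and put $m=n(n-l)/(n+1)$. Then*
$$\mathbb P(L_n\le l)\le F_2\Big(\min\Big\{\tau(m),\ \tau(n)+\frac{K_+^2}m\sqrt{2+\tau(m)^+}\Big\}\Big).$$

*Proof.* Let $c_j=1-p_j$. Deleting a random entry from a uniform permutation of size $n+1$ leaves a uniform permutation of size $n$. A given increasing subsequence of length $l+1$ survives with probability $(n-l)/(n+1)$. Hence $r=nc_n/c_{n+1}$ lies in $[m,n]$.

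Write $r=ne^{-s}$ and $\sigma=\tau(r)=\tau(n)+K_+s\le\tau(m)$. Lemmas 2.1, 2.2 and 3.3 give
$$1-p_n\ge e^I\big(1-F_2(\sigma)\big),\qquad I=n(e^{-s}-1+s)\ge\tfrac12ms^2.$$
By Lemma A.2, the derivative of $-\log(1-F_2)$ on $(-\infty,\tau(m)]$ is at most $h=2\sqrt{2+\tau(m)^+}$. Therefore $p_n\le F_2(\sigma-I/h)$. The argument is at most $\tau(m)$, and it is also at most
$$\tau(n)+K_+s-\frac{ms^2}{2h}\le\tau(n)+\frac{K_+^2h}{2m}.\qquad∎$$

*Remark 4.1.* For bounded $t_l$, the arguments of $F_2$ in Thms. 4.1 and 4.2 are both $t_l+O(n^{-1/3})$. No information about $f_l$ off the positive axis is needed for this precision.

### 4.3. A Tusnády-type coupling

Let $\chi$ have distribution $F_2$. The quantile coupling realizes $L_n$ as the least $l\ge1$ with $\mathbb P(L_n\le l)\ge F_2(\chi)$.

**Theorem 4.3.** *For every $n\ge1$, the quantile coupling satisfies*
$$-5-\frac{\chi^2}{6n^{1/6}}\le L_n-2\sqrt n-n^{1/6}\chi\le3+\frac{\chi^2}{6n^{1/6}}.$$
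*In the upper bound, the factor $1/6$ cannot be lowered by any choice of couplings and of an additive constant independent of $n$.*

*Proof. The upper bound.* The map $\lambda\mapsto(\lambda-2\sqrt n)/(\lambda/2)^{1/3}$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $\lambda$ be the preimage of $\chi$. Thm. 4.1 with $l=\lceil\lambda\rceil+2$ gives $L_n<\lambda+3$. With $y=(\lambda/2)^{1/3}$ we have $y^3-\sqrt n=\chi y/2$, and hence
$$\lambda-2\sqrt n-n^{1/6}\chi=\chi(y-n^{1/6})=\frac{\chi^2y/2}{y^2+yn^{1/6}+n^{1/3}}\le\frac{\chi^2}{6n^{1/6}}.$$

*The lower bound.* Let $l$ be the value of $L_n$, so that $F_2(\chi)\le p_n$. Put $z=\chi/(2n^{1/3})$ and $\psi(z)=1+z-z^2/3$. We must show $2\sqrt n\,\psi(z)\le l+5$. Since $\psi\le7/4$, we may assume $l+5<\frac72\sqrt n$, which implies
$$n-l>(4l^2-9l+100)/49>0.\tag{4.4}$$

*Case 1: $l<\sqrt n$.* Write $t=t_l$ and $t'=t+5n^{-1/6}$. It suffices to prove $p_n\le F_2(t')$, because then $2\sqrt n+n^{1/6}\chi\le l+5$.

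By the Erdős–Szekeres theorem, a permutation and its reversal cannot both have $L_n<\sqrt n$. So $p_n\le\frac12<F_2(0)$, which settles the case $t'\ge0$.

If $t'<0$, then $|t|>\max(n^{1/3},5n^{-1/6})$. Hence $|t|^3>25$ and $|t|^3-|t'|^3\ge5n^{-1/6}t^2\ge5|t|$. Lemma A.1 gives
$$-\log F_2(t')\le0.05+0.15|t|+|t'|^3/12.$$
Together with (2.5) this yields
$$\log F_2(t')-\log p_n\ge\big(\tfrac5{12}-0.15\big)|t|-0.4>0.$$

*Case 2: $l\ge\sqrt n$.* Our assumption then forces $l\ge3$. Put
$$\xi=\frac{l_+}{2\sqrt n}\in\Big(\frac12,\frac74\Big),\qquad g=\xi^{2/3}\log\xi,\qquad\omega=\frac12\log\frac{n+1}{n-l}.$$
Thm. 4.2 gives $\chi\le\tau(m)$, that is, $z\le g+\xi^{2/3}\omega$. The function $\psi$ is concave and increases on $(-\infty,\frac32]$, and $g<\frac32$. Thus
$$\psi(z)\le\psi(g)+\psi'(g)\,\xi^{2/3}\omega.$$
With $u=\xi^{2/3}$ we have $\psi'(g)\xi^{2/3}=u(1-u\log u)\le u(2-u)\le1$.

To bound $\psi(g)$, put $d=\xi-1$. Since $g''(\xi)=\xi^{-4/3}(\frac13-\frac29\log\xi)$ decreases on $[\frac12,\frac74]$, so does $(g-d)/d^2$. Its value at $\xi=\frac12$ is $2-2^{4/3}\log2<c:=0.254$. Because $3c<(1-c/2)^2$, we obtain
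$$\psi(g)\le\psi(d+cd^2)=\xi+d^2\big(c-\tfrac13(1+cd)^2\big)\le\xi.$$
So $\psi(z)\le\xi+\omega$. By $\log(X/Y)\le(X-Y)/\sqrt{XY}$ for $X\ge Y>0$ and by (4.4),
$$2\sqrt n\,\psi(z)-l\le2l^{-1/3}+\frac{l+1}{\sqrt{n-l}}\le2l^{-1/3}+\frac{7(l+1)}{\sqrt{4l^2-9l+100}}.$$
The right side is below $1.4+3.1$ for $l=3,4$. For $l\ge5$ it is below $1.17+3.82$, since $4l^2-9l+100\ge3.36(l+1)^2$. In both cases it is below $5$.

*Optimality.* Suppose that $L_n\le2\sqrt n+n^{1/6}\chi+c_0+c_1\chi^2n^{-1/6}$ for all $n$, under some couplings. Fix a small $\delta>0$ and put $\xi=1-\delta+2c_1\delta^2$. The event $-2\delta\le z\le-\delta$ has probability $\exp(-\frac23n\delta^3+o(n))$, and on it $L_n\le2\sqrt n\,\xi+c_0$. So (1.3) forces $H(\xi)\le\frac23\delta^3$. On the other hand,
$$H(\xi)=\tfrac23(1-\xi)^3+\tfrac23(1-\xi)^4+O(\delta^5)=\tfrac23\big(\delta^3+(1-6c_1)\delta^4\big)+O(\delta^5).$$
Letting $\delta\to0$ gives $c_1\ge1/6$. ∎

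*Remark 4.2.* We do not claim that the additive constants $3$ and $5$, or the factor $2$ in $l_\pm$, are optimal.

## A. Appendix: Bounds for the Hastings–McLeod Solution

By [11], we have $q>0$ and $q'<0$, with $q\sim\operatorname{Ai}$ at $+\infty$ and $q\sim\sqrt{-t/2}$ at $-\infty$. Differentiation shows that $R=q'^2-tq^2-q^4$.

The values at zero can be bounded by a Neumann series, as in [25, Sect. 2]. Let $A$ be the Airy operator on $L^2(0,\infty)$. It is a positive operator with a pointwise positive kernel, and
$$A_0:=A(0,0)=\|\operatorname{Ai}\|^2=\operatorname{Ai}'(0)^2<0.067,\qquad\vartheta:=\operatorname{tr}A=-\tfrac13\operatorname{Ai}(0)\operatorname{Ai}'(0)<0.031.$$
Put $\phi=A(0,\cdot)$, so that $\|\phi\|^2\le A_0\vartheta$. By [23],
$$q(0)=\operatorname{Ai}(0)+\langle\phi,(1-A)^{-1}\operatorname{Ai}\rangle,\qquad R(0)=A_0+\langle\phi,(1-A)^{-1}\phi\rangle,\qquad F_2(0)=\det(1-A).$$
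Hence $0\le q(0)-\operatorname{Ai}(0)\le A_0\sqrt\vartheta/(1-\vartheta)$, $R(0)\le A_0/(1-\vartheta)$ and $F_2(0)\ge1-\vartheta$. As $\operatorname{Ai}(0)=0.35502\ldots$, we get
$$0.355\le q(0)\le0.368,\qquad R(0)\le0.07,\qquad-\log F_2(0)\le0.05.\tag{A.1}$$

**Lemma A.1.** *In addition to (A.1), the following statements hold.*

(a) *$V$ has exactly one zero $t_0$, it has the sign of $t-t_0$, and $-1.084\le t_0<0$.*

(b) *$-tV\le0.08$ and $E\le0.15$ on $\mathbb R$, and $R(t_0)\le0.44$.*

(c) *$q$ is log-concave, and $\kappa\le\sqrt{0.84^2+t^+}\le0.84+0.6\,t^+$.*

*Proof.* (a) We have $V''=4q'^2+4q^2V>0$ wherever $V\ge0$. If $V\ge0$ and $V'\le0$ at some point, then $V$ would grow at least linearly to the left of it. This contradicts $V=o(|t|)$ at $-\infty$. So $V'>0$ wherever $V\ge0$. If $V\ge0$ held everywhere, then $q$ would be convex and decreasing, contradicting $q\sim\sqrt{-t/2}$. As $V(0)>0$, there is exactly one zero $t_0$, and it is negative.

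At $t_0$ we have $|t_0|=2q^2$ and $V'=1+4qq'>0$. Since $q$ is convex on $[t_0,0]$,
$$q(0)\ge q(t_0)-|t_0|\,|q'(t_0)|\ge q(t_0)/2.$$
Therefore $|t_0|\le8q(0)^2\le1.084$.

(b) On $[t_0,0]$, convexity gives $V\le V(0)(1-t/t_0)$. So both $-tV$ and $\frac12\int_{t_0}^0V$ are at most $V(0)|t_0|/4\le0.074$. Outside this interval, $-tV\le0$. Since $E'=-V/2$, we obtain $E\le E(t_0)\le R(0)+0.074\le0.144$. Finally, $R(t_0)=t_0^2/4+E(t_0)\le0.44$.

(c) We have $\kappa'=\kappa^2-V=(R-q^4)/q^2$. This is positive for $t\le t_0$ because $V\le0$ there. For $t\ge t_0$ we have $(R-q^4)'=-q^2V'<0$, and $R-q^4\to0$ at infinity, so it is positive there too. Thus $\kappa$ increases and $q$ is log-concave. It follows that
$$\kappa^2-t=q^2+\frac R{q^2}=q^2+\int_0^\infty\frac{q(t+s)^2}{q(t)^2}\,ds$$
decreases. By (A.1), its value at $0$ is at most $0.368^2+0.07/0.355^2<0.84^2$. The two monotonicity properties give the bound for $t\le0$ and for $t\ge0$, respectively. ∎

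**Lemma A.2.** *For all real $t$ we have $F_2'(t)/(1-F_2(t))\le2\sqrt{2+t^+}$.*

*Proof.* Let $S\ge0$ be a random variable with density $q(t+s)^2/R(t)$, and let $M=\mathbb ES$. Then $-\log F_2=RM$, so that
$$\frac{F_2'}{1-F_2}=\frac R{e^{RM}-1}\le\frac1M.$$
Since $S$ is nonnegative with a log-concave density, $\mathbb ES^2\le2M^2$. Integration by parts, Lemma A.1(c) and the Cauchy–Schwarz inequality give
$$1=2\,\mathbb E\big[S\kappa(t+S)\big]\le2\,\mathbb E\big[S\sqrt{1+t^++S}\,\big]\le2M\sqrt{1+t^++2M}.$$
This proves the claim if $M\le\frac12$. Otherwise $1/M<2$. ∎
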